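\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\allowdisplaybreaks

\title{Quantum $X$-Secure $B$-Byzantine $T$-Colluding Private Information Retrieval by Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the achievable rates of Nomeir, Aytekin and Ulukus for quantum private information retrieval from $N$ entangled servers with $X$-secure storage, $T$ colluding servers and $B$ Byzantine servers, where $X+T+2B<N$. The Byzantine servers may apply any quantum operation to their own qudits. One scheme covers all three regimes of their theorem. The servers share the uniform superposition of the polynomials of degree less than $N-X-T$, and write the desired message into it as a shift and a phase. Distinct messages then stay orthogonal under every attack. The proof uses additive secret sharing and polynomial interpolation. It needs no cross-subspace alignment, $N$-sum box, dual codes, or reduction to Pauli errors.
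\end{abstract}

\section{Introduction}
Private information retrieval (PIR), due to Chor et al.~\cite{chor}, lets a user download one of $K$ messages from $N$ servers while hiding which one. Its capacity is determined in \cite{c_pir}, with $T$ colluding servers in \cite{colluding}, and with $B$ Byzantine servers as well in \cite{byzantine_tpir}. When the storage must also be hidden from any $X$ servers, cross-subspace alignment (CSA) gives the rate $1-\frac{X+T}{N}$ \cite{csa}, which becomes $1-\frac{X+T+2B}{N}$ with Byzantine servers \cite{jafar_byzantine}.

In quantum PIR, the servers share entanglement and answer with qudits, which can double the rate \cite{qpir,qtpir,nsumbox}. Nomeir, Aytekin and Ulukus \cite{source} give rates in three regimes for the quantum $X$-secure $B$-Byzantine $T$-colluding problem (QXBTPIR). They send two CSA instances through the $N$-sum box of \cite{nsumbox}, search for the Byzantine set with a consistency test, and pass from Pauli errors to general errors by discretization. Outside the first regime, they pad the queries or return to the classical scheme. Independently, Lu and Jafar \cite{lu_jafar} obtain these rates in a wider model with coded storage, unresponsive servers and joint attacks. They embed modified CSA codes in a CSS code using the duality of generalized Reed--Solomon codes, prove that the syndrome measurement turns an attack into a Pauli error, and decode the syndrome. Symmetric privacy and eavesdroppers are added in \cite{alliance}, again with CSA and the $N$-sum box.

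In this paper, we prove the main theorem of \cite{source} with two short lemmas. Additive sharing splits the desired message into terms that are each known in full to $N-X-T$ servers, so there is no interference to align. By interpolation, such a group can write its term into the shared state without help (Lemma~\ref{encoding}). By interpolation again, the states of distinct messages remain orthogonal when any operator is applied to $2B$ qudits of one of them (Lemma~\ref{orthogonal}). Hence, the user can measure the message directly, without expanding or locating errors. The same scheme serves all three regimes.

The rates are those of \cite{source,lu_jafar}; our contribution is the proof, whose ingredients have the following origins. The additive sharing is the replicated scheme of \cite{ito}, multiplied term by term as in \cite{maurer}. Fosli et al.~\cite{fosli} combine it with linear codes to obtain high classical download rates. Yao and Jafar \cite{yao_sum,yao_erasure} study sums of replicated inputs held by entangled servers, including erasures, through the $N$-sum box; our sharing reduces retrieval to a sum of this kind. The shared state comes from quantum polynomial codes \cite{aharonov,cleve}, and encoding by Pauli operators on a stabilizer state follows \cite{qtpir,nsumbox}. The decoding criterion is the orthogonality part of the Knill--Laflamme condition \cite{knill}. The proof invokes no result from these works.

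\section{Problem Formulation}
We use the model of \cite{source}, and begin with two definitions.

\begin{definition}[Quantum operation]
A quantum operation is a map $\rho\mapsto\sum_iE_i\rho E_i^\dagger$ on density matrices, with $\sum_iE_i^\dagger E_i=I$. The $E_i$ are its Kraus operators.
\end{definition}

\begin{definition}[Local operator]
An operator on $N$ qudits \emph{acts on} $\mathcal{J}\subseteq[N]$ if it is the tensor product of an operator on the qudits in $\mathcal{J}$ and the identity on the others.
\end{definition}

The messages $W_1,\ldots,W_K$ are independent, and each consists of $L$ independent uniform symbols of $\F_q$. Server $n\in[N]$ has classical storage $S_n$ and one part of a fixed entangled state. The user draws $\theta$ uniformly from $[K]$ and sends a classical query $Q_n^{[\theta]}$ to server $n$. For all $\mathcal{X},\mathcal{T}\subseteq[N]$ with $|\mathcal{X}|\le X$ and $|\mathcal{T}|\le T$, we require
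\begin{align}
I(W_{[K]};S_{\mathcal{X}})&=0, \label{security}\\
I(\theta;Q_{\mathcal{T}}^{[\theta]})&=0, \label{privacy}\\
I(W_{[K]};Q_{[N]}^{[\theta]})&=0. \label{independence}
\end{align}

An honest server applies to its part an operation determined by $(S_n,Q_n^{[\theta]})$, and sends the resulting system $\mathcal{A}_n^{[\theta]}$ to the user. The servers of an unknown set $\mathcal{B}$, $|\mathcal{B}|\le B$, apply an arbitrary quantum operation to their parts instead, keeping the dimensions unchanged. This operation may be joint and may depend on all classical variables, so it includes the single qudit operations of \cite{source}. For every such attack, the message must be decodable,
\begin{align}\label{decodability}
S(W_\theta|\mathcal{A}_{[N]}^{[\theta]},Q_{[N]}^{[\theta]})=0,
\end{align}
where $S(\cdot|\cdot)$ is the conditional von Neumann entropy. The rate is $R_Q=L/\log_q\dim\mathcal{A}_{[N]}^{[\theta]}$.

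Let $p$ be the characteristic of $\F_q$ and $\mathrm{tr}:\F_q\to\F_p$ the field trace. The function $\chi(z)=e^{2\pi i\,\mathrm{tr}(z)/p}$ satisfies $\chi(y+z)=\chi(y)\chi(z)$ and is not identically $1$. A qudit has the orthonormal basis $\{\ket{z}:z\in\F_q\}$, and the Pauli operators are the unitaries
\begin{align}
\mathsf{X}(a)\ket{z}=\ket{z+a},\qquad \mathsf{Z}(b)\ket{z}=\chi(bz)\ket{z}.
\end{align}

\section{Main Results}
Throughout, $M=X+T$, $D=N-M$ and $z^+=\max\{z,0\}$.

\begin{theorem}\label{main}
Let $X+T+2B<N$. For QXBTPIR with $N$ entangled servers and any number of messages, where up to $B$ servers may apply any quantum operation to their own qudits, the rate
\begin{align}\label{rate}
R_Q=\frac{(D-2B)+(\min\{M,D\}-2B)^+}{N}
\end{align}
is achievable with zero error. If $q\ge N$, one qudit per server suffices.
\end{theorem}

\begin{corollary}[Theorem~1 of \cite{source}]\label{regimes}
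In the setting of Theorem~\ref{main}, the following rates are achievable. If $X+T\ge\frac N2$,
\begin{align}
R_Q=2\left(1-\frac{X+T+2B}{N}\right).
\end{align}
If $X+T<\frac N2\le N-2B$,
\begin{align}
R_Q=\max\left\{\frac{N-4B}{N},\,1-\frac{X+T+2B}{N}\right\}.
\end{align}
If $X+T<N-2B<\frac N2$,
\begin{align}
R_Q=1-\frac{X+T+2B}{N}.
\end{align}
\end{corollary}

\begin{Proof}
The numerator of \eqref{rate} is $2(D-2B)$ if $M\ge\frac N2$, and $\max\{N-4B,D-2B\}$ otherwise. In the third regime $N-4B<0$, so this maximum is $D-2B$.
\end{Proof}

\begin{remark}
The assumption $X+T+2B<N$ loses nothing. It holds automatically in the last two regimes, and in the first it says that the rate is positive. We do not treat the extension to eavesdroppers that \cite{source} states as a separate corollary.
\end{remark}

\section{Achievable Scheme}\label{scheme}
We may assume $q\ge N$. Otherwise, choose $s$ with $q^s\ge N$, and regard $s$ symbols as one symbol of $\F_{q^s}$ and $s$ qudits as one qudit. This leaves the rate unchanged.

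Fix distinct $\alpha_1,\ldots,\alpha_N\in\F_q$. Let $\mathcal{P}_m$ be the space of polynomials over $\F_q$ of degree less than $m$, with $\mathcal{P}_0=\{0\}$. By \emph{interpolation} we mean the fact that evaluation at $m$ distinct points is a linear bijection from $\mathcal{P}_m$ to $\F_q^m$. For polynomials $f=\sum_jf_jx^j$ and $g=\sum_jg_jx^j$, write
\begin{align}
f\cdot g=\sum_jf_jg_j,\quad \ket{f}=\ket{f(\alpha_1)}\otimes\cdots\otimes\ket{f(\alpha_N)}.
\end{align}
Server $n$ holds the $n$th qudit of the state
\begin{align}
\ket{\Psi}=q^{-D/2}\sum_{g\in\mathcal{P}_D}\ket{g}.
\end{align}

We view a message as a polynomial in the space $\mathcal{W}$ spanned by the monomials $x^j$, $j\in\mathcal{I}_1\cup\mathcal{I}_2$, where
\begin{align}
\mathcal{I}_1&=\{j:2B\le j<D\},\\
\mathcal{I}_2&=\{j:\max\{M,D\}\le j<N-2B\}.
\end{align}
These sets are disjoint, and $\mathcal{I}_2$ may be empty. Since $N-\max\{M,D\}=\min\{M,D\}$, the message length $L=|\mathcal{I}_1|+|\mathcal{I}_2|$ is the numerator of \eqref{rate}.

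Let $e_\theta$ be the $\theta$th unit vector of $\F_q^K$. Split the messages and $e_\theta$ into shares indexed by subsets of $[N]$,
\begin{align}\label{shares}
[W_1,\ldots,W_K]^t=\sum_{|\mathcal{X}|=X}R_{\mathcal{X}},\qquad e_\theta=\sum_{|\mathcal{T}|=T}Z_{\mathcal{T}}.
\end{align}
The shares $R_{\mathcal{X}}\in\mathcal{W}^K$ and $Z_{\mathcal{T}}\in\F_q^K$ are uniform subject to these sums, and the two splittings use independent randomness. The storage and the queries are
\begin{align}
S_n=(R_{\mathcal{X}}:n\notin\mathcal{X}),\qquad Q_n^{[\theta]}=(Z_{\mathcal{T}}:n\notin\mathcal{T}).
\end{align}
A set $\mathcal{X}$ of $X$ servers lacks $R_{\mathcal{X}}$, and the other shares are jointly uniform whatever the messages are. This proves \eqref{security}. The same argument proves \eqref{privacy}, and \eqref{independence} holds by construction.

\begin{lemma}\label{encoding}
Let $w=W_\theta$. Each server $n$ can compute $a_n,b_n\in\F_q$ from $(S_n,Q_n^{[\theta]})$ so that, for some $r\in\mathcal{P}_M$,
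\begin{align}
a_n&=(w+r)(\alpha_n), && n\in[N], \label{shift}\\
\sum_{n=1}^Nb_ng(\alpha_n)&=w\cdot g, && g\in\mathcal{P}_D. \label{phase}
\end{align}
\end{lemma}

\begin{Proof}
By \eqref{shares}, $w$ is the sum of the polynomials $y=R_{\mathcal{X}}^tZ_{\mathcal{T}}$ over all pairs $(\mathcal{X},\mathcal{T})$. For each pair, fix in advance a set $\mathcal{D}$ of $D$ servers outside $\mathcal{X}\cup\mathcal{T}$. Every server in $\mathcal{D}$ knows $y$. Conditions \eqref{shift} and \eqref{phase} are linear in $(w,r,a_{[N]},b_{[N]})$, so it suffices to meet them with $y$ in place of $w$, using symbols that depend only on $y$ and are zero outside $\mathcal{D}$. Each server then adds its symbols over all pairs.

For \eqref{shift}, interpolate the $r\in\mathcal{P}_M$ for which $y+r$ vanishes at the $M$ points $\alpha_n$, $n\notin\mathcal{D}$. For \eqref{phase}, interpolation shows that $g\in\mathcal{P}_D$, and hence $y\cdot g$, is a linear function of the $D$ values $g(\alpha_n)$, $n\in\mathcal{D}$. Take the coefficients of the latter function as the $b_n$.
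\end{Proof}

Server $n$ applies $\mathsf{X}(a_n)\mathsf{Z}(b_n)$ to its qudit and sends it. By Lemma~\ref{encoding}, if all servers are honest, the user receives
\begin{align}\label{honest}
\ket{\Psi_{w,r}}=q^{-D/2}\sum_{g\in\mathcal{P}_D}\chi(w\cdot g)\ket{g+w+r}.
\end{align}

\section{Decoding Under Arbitrary Errors}
It remains to recover $w$ from \eqref{honest} after an attack, without knowing $r$. The phase protects the coefficients in $\mathcal{I}_1$, and the shift protects those in $\mathcal{I}_2$.

\begin{lemma}\label{orthogonal}
Let $w,w'\in\mathcal{W}$ be distinct, let $r,r'\in\mathcal{P}_M$, and let $F$ be any operator that acts on a set $\mathcal{J}$ with $|\mathcal{J}|\le2B$. Then,
\begin{align}\label{zero}
\bra{\Psi_{w',r'}}F\ket{\Psi_{w,r}}=0.
\end{align}
\end{lemma}

\begin{Proof}
Choose $j$ with $w_j\ne w'_j$.

Suppose $j\in\mathcal{I}_1$. Choose $c\in\F_q$ with $\chi(c(w_j-w'_j))\ne1$. By interpolation, some $h\in cx^j+\mathcal{P}_{2B}$ vanishes at all $\alpha_n$, $n\in\mathcal{J}$. Then $h\in\mathcal{P}_D$, and $w\cdot h=cw_j$ because $w$ has no terms of degree less than $2B$. Let $U=\bigotimes_n\mathsf{X}(-h(\alpha_n))$, so that $U\ket{f}=\ket{f-h}$. Substituting $g+h$ for $g$ in \eqref{honest} gives
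\begin{align}
U\ket{\Psi_{w,r}}=\chi(cw_j)\ket{\Psi_{w,r}},
\end{align}
and likewise for $(w',r')$. The unitary $U$ acts on $[N]\setminus\mathcal{J}$, so $F=U^\dagger FU$. Hence, the left side of \eqref{zero} equals itself times $\chi(c(w_j-w'_j))$, and must be zero.

Suppose $j\in\mathcal{I}_2$, so that $\max\{M,D\}\le j<N-2B$. For any $g,g'\in\mathcal{P}_D$, the polynomials $f=g+w+r$ and $f'=g'+w'+r'$ lie in $\mathcal{P}_{N-2B}$ and have different coefficients of $x^j$. By interpolation, they differ at one of the at least $N-2B$ points $\alpha_n$, $n\notin\mathcal{J}$. As $F$ is the identity on that qudit, $\bra{f'}F\ket{f}=0$. Thus, every term in the expansion of \eqref{zero} vanishes.
\end{Proof}

We can now finish the proof of Theorem~\ref{main}.

\begin{Proof}
For $w\in\mathcal{W}$, let $\mathcal{V}_w$ be the span of all vectors $E\ket{\Psi_{w,r}}$, where $r\in\mathcal{P}_M$ and $E$ acts on some set of at most $B$ qudits. For two such operators $E$ and $G$, the product $G^\dagger E$ acts on at most $2B$ qudits. By Lemma~\ref{orthogonal}, the spaces $\mathcal{V}_w$ are therefore mutually orthogonal. The user performs the projective measurement onto these spaces and the orthogonal complement of their sum.

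Fix all classical variables, and let $w=W_\theta$. Let $E_i$ be the Kraus operators of the attack, and let $V$ be the product of the unitaries that the servers in $\mathcal{B}$ should have applied. The received state is a mixture of the unnormalized vectors $E_iV^\dagger\ket{\Psi_{w,r}}$. Each of them lies in $\mathcal{V}_w$, since $E_iV^\dagger$ acts on $\mathcal{B}$. Hence, the measurement returns $w$ with probability one, which gives \eqref{decodability}. The constraints \eqref{security}--\eqref{independence} were verified in Section~\ref{scheme}. The user obtains $L$ symbols from $N$ qudits, so the rate is \eqref{rate}.
\end{Proof}

\begin{remark}
Each server stores $\binom{N-1}{X}KL$ symbols and receives $\binom{N-1}{T}K$ symbols, which is in general more than in \cite{source,lu_jafar}. Neither cost enters the theorem. Both drop to $KL$ if $q\ge N+D-2B$ and one uses Shamir shares \cite{shamir} in the manner of CSA \cite{csa}, as follows.

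Choose points $\beta_j\notin\{\alpha_1,\ldots,\alpha_N\}$, distinct within $\mathcal{I}_1$ and within $\mathcal{I}_2$. For each $j$, share the $j$th coefficients of the messages with degree $X$, and $e_\theta$ with degree $T$, placing the secrets at $\beta_j$. The inner product of the two shares of server $n$ is $P_j(\alpha_n)$, where $\deg P_j\le M$ and $P_j(\beta_j)=w_j$. With $\lambda_1,\ldots,\lambda_N\in\mathcal{P}_N$ the Lagrange basis for $\alpha_1,\ldots,\alpha_N$, set
\begin{align}
a_n=\sum_{j\in\mathcal{I}_2}\frac{P_j(\alpha_n)}{\alpha_n-\beta_j},\quad b_n=\sum_{j\in\mathcal{I}_1}\lambda_n(\beta_j)P_j(\alpha_n).
\end{align}
Since $gP_j\in\mathcal{P}_N$, the term $w\cdot g$ in \eqref{honest} becomes $\sum_{j\in\mathcal{I}_1}w_jg(\beta_j)$. The shift $w+r$ becomes $\sum_{j\in\mathcal{I}_2}\frac{w_j}{x-\beta_j}+r$, with $r\in\mathcal{P}_M$. In the first case of Lemma~\ref{orthogonal}, take $h\in\mathcal{P}_D$ equal to $c$ at $\beta_j$ and to zero at the other $\beta_i$, $i\in\mathcal{I}_1$, and at the $\alpha_n$, $n\in\mathcal{J}$; these are at most $D$ conditions. In the second case, $(f-f')\prod_{i\in\mathcal{I}_2}(x-\beta_i)$ is a nonzero element of $\mathcal{P}_{N-2B}$. The rest of the proof is unchanged.
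\end{remark}

\end{document}
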